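# Tight Coverage from Ordered Quantiles: The Minimax Price of Calibrating Every Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile forecasts are usually issued at many levels at once. They should not cross, each should cover the outcome at its nominal frequency, and enforcing this should cost little accuracy. We determine that cost for adversarial outcomes in a known range. Suppose that, throughout $T$ rounds, the coverage count at each of $m$ equally spaced levels must stay within $D$ of its target. This is possible only if $D\gtrsim\log\min(m,T)$. From that threshold up to $D\asymp\sqrt T$, the minimax quantile-loss regret against a base forecaster is

$$\Theta\big(T/D^2+T/(mD)\big).$$

A forecast of the whole distribution can therefore have calibration error $O(T^{-1/2})$ at every level with constant total regret, or the optimal error $O(\log T/T)$ with vanishing average regret. We also obtain the optimal regret guarantee that holds separately at each level. The algorithm is deterministic and runs in polynomial time.

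## 1 Introduction

Hospitals, grid operators and retailers plan against forecast quantiles, and different users need different levels. Suppose Dana staffs a ward for the 90% quantile of tomorrow's admissions, while Eli orders supplies for the median. Dana expects to be short-staffed on one day in ten, and Eli expects to run out on one day in two. Neither would trust a forecast whose median exceeded its 90% quantile.

A single level is easy to maintain: raise the forecast after a miss and lower it after a cover. This gives coverage error $O(1/T)$ on any bounded sequence (Gibbs and Candès, 2021; Angelopoulos et al., 2023). Separate copies of this rule can cross, however.

Ding et al. (2025) gave a multi-level tracker that stays ordered. For general base forecasts their coverage bound is $O(T^{-1/2})$, and it weakens to $O(T^{-1/4})$ when the method is tuned for $O(\sqrt T)$ regret. It also grows polynomially with the number of levels. This leaves a basic question open: *how tightly can ordered quantiles be calibrated, and what does it cost?*

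We answer it up to absolute constants. Let $D$ bound the error in the coverage counts, so that the error in frequency is $D/T$. For $\log\min(m+1,T)\lesssim D\lesssim\sqrt T$, the rates are as follows.

| Measure of accuracy | Minimax regret |
|---|---|
| Average loss over $m$ equally spaced levels | $\Theta(T/D^2+T/(mD))$ |
| Continuous ranked probability score (all levels) | $\Theta(T/D^2)$ |
| Worst single level, for a worst-case set of $m$ levels | $\Theta(T/D+\sqrt{T\log m})$ |

The first two rows say that adding levels makes calibration *cheaper* on average. With $O(\sqrt T)$ regret, one level can be calibrated to error $T^{-1/2}$, whereas the whole distribution can be calibrated to error $T^{-3/4}$.

Our method works with the *rank* of the outcome, which is the level at which the forecast starts to cover it. Calibration asks that the ranks be spread evenly over $[0,1]$. We put a price on each rank, high where too many ranks have already fallen. We then place the quantiles so that nature can obtain an expensive rank only through an outcome on which our forecast does correspondingly well. Nature can create imbalance, but in doing so it pays for the later correction.

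## 2 Background

### 2.1 Online Quantile Forecasting

Let $A$ be the set of levels, either a finite subset of $(0,1)$ or the whole interval. Write $m=|A|$ and $M=\min(m+1,T)$, with $T\ge2$.

**Protocol 1: Forecasting with Ordered Quantiles.** For $t=1,\dots,T$:

1. Nature reveals a measurable base forecast $b_t:A\to[0,1]$, which need not be ordered.
2. The forecaster announces a nondecreasing $q_t:A\to\mathbb R$.
3. Nature sees $q_t$ and chooses $y_t\in(0,1]$.

The base forecast can come from any model or learning algorithm. The unit range is a normalization. If $|y_t-b_t(\alpha)|\le R$ for a known $R$, translating and rescaling each round gives Protocol 1 and multiplies regret by $O(R)$.

### 2.2 Calibration and Regret

The coverage count at level $\alpha$, measured from its target, is

$$S_t(\alpha)=\sum_{\tau\le t}\big(\mathbf 1\{y_\tau\le q_\tau(\alpha)\}-\alpha\big).$$

The quantile loss is $\ell_\alpha(x,y)=(x-y)(\mathbf 1\{y\le x\}-\alpha)$. For a probability measure $w$ on $A$, let

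$$\ell_w(q,y)=\int\ell_\alpha(q(\alpha),y)\,dw(\alpha),\qquad \mathrm{Reg}_T(w)=\sum_{t\le T}\big[\ell_w(q_t,y_t)-\ell_w(b_t,y_t)\big].$$

We write $\mathrm{Reg}_T(\alpha)$ when $w$ is the point mass at $\alpha$. The forecaster has two goals.

**Desideratum 1.** It is *$D$-calibrated*: $|S_t(\alpha)|\le D$ for all $\alpha\in A$ and $t\le T$, whatever nature does.

**Desideratum 2.** Its regret is small.

The *equally spaced setting* has $A=\{i/(m+1):1\le i\le m\}$ and uniform $w$. We include the case $m=\infty$, where $A=(0,1)$ and $w$ is Lebesgue measure. There $2\ell_w$ is the continuous ranked probability score (CRPS).

### 2.3 Outcomes as Ranks

When the quantiles are ordered, the levels that cover $y_t$ are those above some threshold, the rank of $y_t$. This alone limits how small $D$ can be (proof in Appendix C).

**Proposition 1.** *There is an absolute constant $c>0$ such that, in the equally spaced setting, every $D$-calibrated forecaster has $D\ge c\log M-1$.*

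A forecaster could dictate every rank by announcing only the values $0$ and $1$. It would then meet Desideratum 1 while ignoring the base forecast. The difficulty lies in meeting both desiderata.

## 3 Forecasting with Priced Ranks

### 3.1 Turning prices into a forecast

Fix one round, with weights $w$ and base forecast $b$. Suppose we allow only the ranks $u_1<\dots<u_n$ in $(0,1)$, and rank $u_j$ has price $f_j\in\mathbb R$. We want regret plus price to be small for every outcome.

**Algorithm 1: Forecast from Prices**

1. Compute the slopes $s_j=\int(\alpha-\mathbf 1\{u_j\le\alpha\})\,dw(\alpha)$. From each group of ranks with equal slope, keep one of lowest price. Relabel so that $s_1<\dots<s_n$.
2. Start with $G\equiv-\infty$ on $[0,1]$. Visit the indices $j$ in order of increasing price. Let $\lambda_j$ be the highest line of slope $s_j$ such that $\lambda_j\le\max\{G,\ \ell_w(b,\cdot)-f_j\}$ on $[0,1]$. Replace $G$ by $\max\{G,\lambda_j\}$.
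3. Let $[z_{j-1},z_j]$ be the set on which the final $G$ equals $\lambda_j$. Output $q(\alpha)=z_{j(\alpha)}$, where $j(\alpha)=\#\{i:u_i\le\alpha\}$. For $y\in(z_{j-1},z_j]$, set $\mathrm{rank}(y)=u_j$ and $\mathrm{price}(y)=f_j$.

**Proposition 2.** *Algorithm 1 is well defined, and $q$ is nondecreasing with values in $[0,1]$. For every $y\in(0,1]$:*

1. *$y\le q(\alpha)$ if and only if $\mathrm{rank}(y)\le\alpha$.*
2. *If $\rho$ is any distribution on the allowed ranks with $|\rho([0,\alpha])-\alpha|\le\delta$ for all $\alpha$, then*

$$\ell_w(q,y)-\ell_w(b,y)+\mathrm{price}(y)\ \le\ \sum_j\rho_jf_j+\delta\sup_a w([a-\delta,a+\delta]).$$

In words, although nature moves last, the forecaster does as well as if it drew the rank itself from any distribution $\rho$. The charge for this is at most $\delta$ for a single level, and at most $2\delta^2$ for Lebesgue weights.

### 3.2 Choosing the prices

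Let $K=2^L$ with $L\ge1$. Split $(0,1]$ into the cells $((k-1)/K,k/K]$, viewed as the leaves of a complete binary tree. For an internal node $v$, of depth $d(v)\in\{0,\dots,L-1\}$, let $X_v$ be the number of past ranks in its left half minus the number in its right half. Set

$$N_d=\lceil K(7/8)^d\rceil+1,\qquad\theta_d=\frac{\pi}{2N_d}.$$

Call $X$ *admissible* if $|X_v|<N_{d(v)}$ for every $v$. For such $X$, define

$$\Psi(X)=-2\sum_v(2/3)^{d(v)}\ln\cos(\theta_{d(v)}X_v)\ \ge 0 .$$

Let $X^{+k}$ be the state after one more rank falls in cell $k$. Call cell $k$ *open* if $X^{+k}$ is admissible.

**Lemma 1.** *For every admissible $X$ there is a distribution $\rho$ on the open cells such that, with $\delta_0=\max_k|\rho_1+\dots+\rho_k-k/K|$,*

$$\sum_k\rho_k\Psi(X^{+k})-\Psi(X)+\delta_0^2\le 31/K^2 .$$

In words, some cell is always open, and any large departure from uniform ranks is paid for by a fall in the potential. Inside each cell we use ranks from a list fixed in advance.

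**Lemma 2.** *Each cell has a list of interior points with the following property. Suppose the ranks falling in each cell follow its list, and the state after $t\le T$ ranks is admissible. Then, for every $\alpha\in A$, the number of ranks at most $\alpha$ is within $5K+\log_2M$ of $\alpha t$.*

Proposition 2 and both lemmas are proved in Appendix A.

## 4 Quantile Forecaster Strategy

### 4.1 Online Algorithm

We let the weights $w_t$ change over time, provided $w_t$ is known before $q_t$ is chosen.

**Algorithm 2: Post-Processing for Calibration** (parameters $K,\omega$)

Start with $X=0$. For $t=1,\dots,T$:

1. For each open cell $k$, allow the next unused entry of its list as a rank, at price $2\omega K\,\Psi(X^{+k})$.
2. Run Algorithm 1 with $w_t,b_t$ and announce its output $q_t$.
3. Observe $y_t$. If $\mathrm{rank}(y_t)$ lies in cell $k$, advance that list and set $X\leftarrow X^{+k}$.

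For finite $A$, a round takes $O(K(K+m)+m\log m)$ real-number operations, since the functions in Algorithm 1 are piecewise linear with $O(K+m)$ pieces.

**Theorem 1.** *Suppose each $w_t$ gives mass at most $\omega$ to every closed interval of length $2/K$. Against every strategy of nature, Algorithm 2 produces ordered forecasts, is $(5K+\log_2M)$-calibrated, and satisfies*

$$\sum_{t=1}^T\big[\ell_{w_t}(q_t,y_t)-\ell_{w_t}(b_t,y_t)\big]\le\frac{67\,\omega T}{K}.$$

The proof is in Appendix A. In the equally spaced setting one may take $\omega=4/K+1/m$.

**Special Case: Every Level Separately.** A user who acts on one level is not protected by a bound on average regret. Moving weight toward the levels that have fared worst gives that user an individual guarantee.

**Corollary 1.** *For any $m<\infty$ levels there is a deterministic $(5K+\log_2M)$-calibrated forecaster with*

$$\max_{\alpha\in A}\mathrm{Reg}_T(\alpha)\le67\,T/K+\sqrt{2T\ln m}.$$

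*At an additional cost of $\sqrt T$, the benchmark $b_t(\alpha)$ can be replaced by $b_t(\alpha)+\beta(\alpha)$ for the best offsets $\beta$ in hindsight. The same holds for Theorem 1 with fixed weights.*

### 4.2 Matching Lower Bounds

**Theorem 2.** *Consider a forecaster that is $D$-calibrated (almost surely, if it is randomized), where $D\le\sqrt{T/32}$. Using only ordered base forecasts, nature can force each of the following.*

1. *In the equally spaced setting, $\mathbb E\,\mathrm{Reg}_T(w)\ge2^{-14}\,T/D^2$.*
2. *For finite $A$, any $w$, and any $\alpha_0\in A\cap[\frac14,\frac34]$, $\ \mathrm{Reg}_T(w)\ge w(\{\alpha_0\})\,T/(320D)$.*
3. *If $A$ consists of $m=2^h$ levels in $[\frac12,\frac12+\frac1T]$ with $1\le h\le T$, then $\mathbb E\max_\alpha\mathrm{Reg}_T(\alpha)\ge\sqrt{Th}/16-3D-4$.*

The proof is in Appendix B. Part 1 uses i.i.d. outcomes, while parts 2 and 3 use nature's view of the forecast. Parts 2 and 3 show that neither term in Corollary 1 can be improved for worst-case levels when $D$ is at most a small multiple of $\sqrt T$. Parts 1 and 2 complete the main result.

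**Corollary 2.** *In the equally spaced setting with $1\le m\le\infty$, suppose $20+2\log_2M\le D\le\sqrt{T/32}$. Then the least worst-case regret of a $D$-calibrated forecaster is $\Theta(T/D^2+T/(mD))$, with absolute constants.*

## 5 Related Work

**One level:** Adaptive conformal inference (Gibbs and Candès, 2021) and quantile tracking (Angelopoulos et al., 2023) keep a single coverage count bounded. Gui et al. (2026) show that enforcing fast long-run coverage has a cost even on i.i.d. data. The first step in our proof of Theorem 2, part 1, is a bound of that kind.

**Ordered levels:** The closest work is Ding et al. (2025), who combine quantile tracking with isotonic projection. With step size $\eta\le1$, their bounds in our units are $D=O(\sqrt{T/\eta})$, with factors depending on the levels, and regret $O(\eta T+1/\eta)$ against constant offsets. They obtain a $D$ independent of $T$ when the base forecast is a single point. Their method has the advantage that it can be run without knowing the range of the outcomes.

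**Calibrated distributions:** Uniformity of ranks is the probabilistic calibration of Dawid (1984) and Gneiting et al. (2007). Marx et al. (2025) obtain calibration together with low regret on arbitrary sequences through approachability, at the usual $T^{-1/2}$ rate.

**Techniques:** Bounding a potential by averaging over a distribution of outcomes goes back to Blackwell (1956). Deterministic versions appear in defensive forecasting (Vovk et al., 2005) and forecast hedging (Foster and Hart, 2021). The cosine walk behind Lemma 1 is the maximum-entropy walk on a path (Parry, 1964). The lists in Lemma 2 are a weighted form of the van der Corput (1935) sequence. Theorem 2, part 3, adapts the lower bound of Ben-David et al. (2009).

**Our contribution:** Proposition 2 works with the exact loss rather than its gradient, which is how it obtains a quadratic charge for diffuse weights. Lemma 1 bounds the accumulated charge while keeping a hard limit on every count, and loses no logarithmic factor.

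## 6 Conclusion

Keeping quantiles ordered adds a logarithmic term to the coverage counts, and this term is unavoidable. Beyond it, the regret needed to hold the counts within $D$ falls from $T/D$ for one level to $T/D^2$ for the whole distribution. We leave open the optimal rates for unknown outcome ranges, and whether randomization hidden from nature improves the $T/(mD)$ term.

## A Proof of Theorem 1

We derive the theorem from Proposition 2 and Lemmas 1 and 2, and then prove those three statements.

**Proof of Theorem 1.** By Lemma 1 some cell is always open, and only open cells receive ranks. The state therefore stays admissible. By part 1 of Proposition 2, $S_t(\alpha)+\alpha t$ is the number of ranks at most $\alpha$. Lemma 2 now gives calibration.

Let $X_t$ be the state after round $t$, and let $r_t$ be that round's regret under $w_t$. Take $\rho$ and $\delta_0$ from Lemma 1 for $X_{t-1}$, and put mass $\rho_k$ on the allowed rank of cell $k$. The resulting distribution function is within $\delta=\delta_0+1/K$ of the identity.

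An interval of length $2\delta$ is covered by $\lceil\delta K\rceil$ closed intervals of length $2/K$. Writing $x=K\delta_0$, we get

$$\delta\sup_aw_t([a-\delta,a+\delta])\le\frac\omega K(x+1)(x+2)\le\frac\omega K(2x^2+5)=2\omega K\delta_0^2+\frac{5\omega}K.$$

Part 2 of Proposition 2 and Lemma 1 give

$$
\begin{aligned}
r_t+2\omega K\Psi(X_t)&\le2\omega K\Big(\Psi(X_{t-1})+\frac{31}{K^2}-\delta_0^2\Big)+2\omega K\delta_0^2+\frac{5\omega}K\\
&=2\omega K\Psi(X_{t-1})+\frac{67\omega}K.
\end{aligned}
$$

Sum over $t$, using $\Psi(X_0)=0$ and $\Psi(X_T)\ge0$. ∎

**Proof of Proposition 2.** Write $C(y)=\ell_w(b,y)$, which is continuous on $[0,1]$.

*Equal slopes.* For $i<j$ we have $s_j-s_i=w([u_i,u_j))\ge0$. Move the $\rho$-mass of each discarded rank to the rank kept from its group. This does not increase $\sum_j\rho_jf_j$, and it changes $\rho([0,\alpha])$ only on a $w$-null set of levels. We may thus assume that the slopes increase strictly, with the hypothesis on $\rho$ holding for $w$-almost every $\alpha$.

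*Every line touches the envelope.* Let $G_j^-$ be the function $G$ just before $j$ is visited. Since $\lambda_j$ is as high as possible, there is $\bar y_j\in[0,1]$ with

$$\lambda_j(\bar y_j)=\max\{G_j^-(\bar y_j),\ C(\bar y_j)-f_j\}.$$

Just after this visit, $G(\bar y_j)=\lambda_j(\bar y_j)\ge C(\bar y_j)-f_j$. Any index $i$ visited later has $f_i\ge f_j$, so

$$\lambda_i(\bar y_j)\le\max\{G_i^-(\bar y_j),\ C(\bar y_j)-f_i\}=G_i^-(\bar y_j).$$

Later visits therefore leave $G(\bar y_j)$ unchanged, and the final envelope satisfies

$$G(\bar y_j)=\lambda_j(\bar y_j)\ge C(\bar y_j)-f_j.\tag{1}$$

The sets $\{G=\lambda_j\}$ are thus nonempty closed intervals covering $[0,1]$. Because the slopes increase strictly, every point of the $j$th set is at most every point of the next. So the sets have the form $[z_{j-1},z_j]$ with $0=z_0\le\dots\le z_n=1$, and the algorithm is well defined. For $y\in(z_{j-1},z_j]$, we have $y\le z_{j(\alpha)}$ exactly when $j(\alpha)\ge j$, that is, when $u_j\le\alpha$. This proves part 1.

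*Regret plus price is equalized.* If $z_{j-1}<y<z_j$, only $\lambda_j$ attains $G(y)$. Then $\lambda_j(y)>G_j^-(y)$, and the definition of $\lambda_j$ forces $\lambda_j(y)\le C(y)-f_j$. By continuity,

$$G(y)\le C(y)-f_j\qquad\text{for }y\in(z_{j-1},z_j].\tag{2}$$

On $[z_{j-1},z_j]$ we have

$$\ell_w(q,y)=\int(q(\alpha)-y)(\mathbf 1\{u_j\le\alpha\}-\alpha)\,dw(\alpha),$$

which is affine in $y$ with slope $s_j$. Hence $\ell_w(q,\cdot)=G+V$ for a constant $V$. By (2) and (1), for every $y\in(0,1]$ and every $i$,

$$\ell_w(q,y)-C(y)+\mathrm{price}(y)\ \le\ V\ \le\ \ell_w(q,\bar y_i)-C(\bar y_i)+f_i.$$

Let $Y$ equal $\bar y_i$ with probability $\rho_i$. Averaging gives

$$V\le\sum_i\rho_if_i+\mathbb E[\ell_w(q,Y)-\ell_w(b,Y)].\tag{3}$$

*The forecast is nearly optimal for $Y$.* Let $F$ be the distribution function of $Y$. Fix a level $\alpha$ at which the hypothesis on $\rho$ holds, and put $j=j(\alpha)$ and $\gamma=\rho_1+\dots+\rho_j$. Then $|\gamma-\alpha|\le\delta$.

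We have $\bar y_i\le z_j$ for $i\le j$, and $\bar y_i\ge z_j$ for $i>j$. Thus $F(x)\le\gamma$ for $x<q(\alpha)$, and $F(x)\ge\gamma$ for $x\ge q(\alpha)$. Also,

$$\mathbb E[\ell_\alpha(q(\alpha),Y)-\ell_\alpha(b(\alpha),Y)]=\int_{b(\alpha)}^{q(\alpha)}(F(x)-\alpha)\,dx .$$

If $b(\alpha)\le q(\alpha)$, the integrand is at most $\delta$ for $x<q(\alpha)$. Otherwise the expression equals $\int_{q(\alpha)}^{b(\alpha)}(\alpha-F(x))\,dx$, whose integrand is again at most $\delta$. Dropping the negative part bounds either expression by

$$\delta\int_0^1\mathbf 1\{|F(x)-\alpha|\le\delta\}\,dx.$$

Integrate against $w$ and exchange the integrals. The last term of (3) is then at most $\delta\sup_aw([a-\delta,a+\delta])$. ∎

**Proof of Lemma 1.** Generate a cell by descending from the root. At a node $v$ of depth $d$, with $\theta=\theta_d$, go left or right with probabilities

$$p_v^\pm=\frac{\cos(\theta(X_v\pm1))}{2\cos\theta\,\cos(\theta X_v)}.$$

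These are nonnegative and sum to one. A step that would make $|X_v|=N_d$ has probability zero, so the resulting law $\rho$ is supported on open cells.

*The potential.* Put $\tau_v=p_v^+-p_v^-$. Given that the descent reaches $v$, the expected change in $-2\ln\cos(\theta X_v)$ is

$$-2\sum_\pm p_v^\pm\ln(2p_v^\pm)-2\ln\cos\theta\ \le\ -\tau_v^2+\tan^2\theta .$$

Here we used Pinsker's inequality and $-2\ln\cos\theta=\ln(1+\tan^2\theta)$. Since $\theta\le\pi/4$, we have $\tan\theta\le4\theta/\pi\le(2/K)(8/7)^d$.

Let $v_d$ be the node reached at depth $d$. As $4\sum_{d\ge0}(128/147)^d<31$,

$$\sum_k\rho_k\Psi(X^{+k})-\Psi(X)\le\frac{31}{K^2}-\sum_{d<L}(2/3)^d\,\mathbb E\,\tau_{v_d}^2.\tag{4}$$

*The distance from uniform.* Descend from $v$, choose a uniform point in the cell reached, and rescale the interval of $v$ to $[0,1]$. Let $\Gamma_v$ be the distribution function of this point, and let $\delta_v=\sup_a|\Gamma_v(a)-a|$. At a leaf, $\delta_v=0$.

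Let $v^+$ and $v^-$ be the left and right children of $v$. For $a\in[0,1]$, the difference $\Gamma_v(a/2)-a/2$ can be written in two ways:

$$\tfrac{\tau_v}2\,a+p_v^+\big(\Gamma_{v^+}(a)-a\big)\quad=\quad\tfrac{\tau_v}2\,\Gamma_{v^+}(a)+\tfrac12\big(\Gamma_{v^+}(a)-a\big).$$

Its absolute value is therefore at most $|\tau_v|/2+\min(p_v^+,\frac12)\,\delta_{v^+}$. Reflection gives the corresponding bound on the right half. Using $(x+y)^2\le4x^2+\frac43y^2$ and $\min(p,\frac12)^2\le p/2$,

$$\delta_v^2\le\tau_v^2+\tfrac23\big(p_v^+\delta_{v^+}^2+p_v^-\delta_{v^-}^2\big).$$

Unrolling this gives $\delta_0^2\le\delta_{\rm root}^2\le\sum_{d<L}(2/3)^d\,\mathbb E\tau_{v_d}^2$. Adding (4) completes the proof. ∎

**Proof of Lemma 2.** Suppose an interval $I=(x,x']$ contains $n_I$ points. For $\alpha\in I$, let

$$\Delta_I(\alpha)=\#\{\text{points in }(x,\alpha]\}-n_I\frac{\alpha-x}{x'-x}.$$

Split $I$ into two intervals, the left one $I^+$ having a fraction $p$ of its length. Let $J$ be the one containing $\alpha$, and let $a$ be the relative position of $\alpha$ in $J$. Then $\Delta_I(\alpha)-\Delta_J(\alpha)$ equals $a(n_{I^+}-pn_I)$ if $J=I^+$, and $(1-a)(n_{I^+}-pn_I)$ otherwise. In both cases,

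$$|\Delta_I(\alpha)|\le|\Delta_J(\alpha)|+|n_{I^+}-pn_I|.\tag{5}$$

*The lists.* If $m+1\le T$, cut each cell at the levels it contains. Otherwise cut it into $T$ equal pieces. Arrange its at most $M$ pieces, in order, as the leaves of a binary tree of depth at most $\lceil\log_2M\rceil$.

Route successive arrivals down this tree. At a node with left length fraction $p$, send exactly $\lfloor pn+\frac12\rfloor$ of its first $n$ arrivals to the left, for every $n$. Each list entry is the midpoint of the piece reached.

By (5), $|\Delta_{\rm cell}|\le\frac12\lceil\log_2M\rceil$ at the right endpoint of every piece. This covers all levels when $m+1\le T$. In the other case, monotonicity of counts extends the bound to the whole cell with an additional error $n_{\rm cell}/T\le1$.

*The main tree.* At a node $v$ of the tree of cells, the last term of (5) is $|X_v|/2\le(K(7/8)^{d(v)}+1)/2$. So for $\alpha\in A$,

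$$|\Delta_{(0,1]}(\alpha)|\le4K+\tfrac L2+\tfrac12\lceil\log_2M\rceil+1\le5K+\log_2M,$$

because $L\le K/2$ and $K\ge2$. ∎

## B Proof of Theorem 2

Fix a level $\alpha\in[\frac14,\frac34]$, and write $S_t=S_t(\alpha)$ and $g_t=S_t-S_{t-1}$. We have $g_t^2\ge1/16$ and $S_T^2\le D^2\le T/32$. Expanding $S_T^2$ gives

$$-\sum_tS_{t-1}g_t=\tfrac12\Big(\sum_tg_t^2-S_T^2\Big)\ge\frac T{64}.\tag{6}$$

Clipping forecasts to $[0,1]$ preserves coverage and does not increase loss, so we assume they lie in $[0,1]$.

**Part 1.** Let the outcomes be independent and uniform, and let $b_t(\alpha)=\alpha$. Put $H_t=q_t(\alpha)-\alpha$. Conditionally on the past and on $q_t$, the mean of $g_t$ is $H_t$ and the mean regret at level $\alpha$ is $H_t^2/2$.

Taking expectations in (6) gives $D\sum_t\mathbb E|H_t|\ge T/64$. By Cauchy–Schwarz, $\sum_t\mathbb EH_t^2\ge T/(4096D^2)$. At least half of the weight lies in $[\frac14,\frac34]$, and every other level has nonnegative expected regret. Hence $\mathbb E\,\mathrm{Reg}_T(w)\ge2^{-14}T/D^2$.

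**Part 2.** Write $w_0=w(\{\alpha_0\})$. If $w_0=0$, take $b_t\equiv1$ and $y_t=1$. Otherwise let $\eta=w_0/(5D)$, and let $S_t,g_t$ refer to level $\alpha_0$.

In every round use the base forecast $b$ equal to $\frac12$ below $\alpha_0$, to $\frac34$ at $\alpha_0$, and to $1$ above $\alpha_0$. Let $\tilde q_t$ be $q_t$ clipped to $[\frac12,1]$, and set $Z_t=\int(\tilde q_t-b)\,dw$. Nature plays

$$y_t=\tfrac12\ \text{ if }Z_t+\eta S_{t-1}\ge0,\qquad y_t=1\ \text{ otherwise}.$$

We claim that $g_t=\mathbf 1\{y_t=\frac12\}-\alpha_0$. There are three cases.

- If $\frac12\le q_t(\alpha_0)<1$, the claim is immediate.
- If $q_t(\alpha_0)=1$, ordering gives $\tilde q_t\ge b$ at every level. Then $Z_t\ge w_0/4>\eta D$, so $y_t=\frac12$, which is covered.
- If $q_t(\alpha_0)<\frac12$, ordering gives $\tilde q_t\le b$ at every level. Then $Z_t\le-w_0/4$, so $y_t=1$, which is not covered.

For these outcomes, $\ell_\alpha(\cdot,y_t)$ is affine on $[\frac12,1]$ with slope $g_t+\alpha_0-\alpha$. Clipping does not increase loss, so the regret in round $t$ is at least

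$$Z_tg_t+\int(\tilde q_t(\alpha)-b(\alpha))(\alpha_0-\alpha)\,dw(\alpha)\ \ge\ Z_tg_t\ \ge\ -\eta S_{t-1}g_t .$$

The first inequality holds because the integrand is nonnegative. The second is nature's rule. Summing and applying (6) gives $\eta T/64=w_0T/(320D)$.

**Part 3.** Let the levels be $\alpha_1<\dots<\alpha_m$. Use $h$ epochs of $n=\lfloor T/h\rfloor\ge T/(2h)$ rounds. In any remaining rounds take $b_t\equiv1$ and $y_t=1$, which contributes nonnegative regret.

Maintain a set of consecutive active levels, initially all of them. During an epoch, the base forecast is $\frac12$ up to the middle of this set and $1$ above it. Draw independent $\xi_t$ uniformly from $\{\frac12,1\}$. If $q_t(\alpha_1)<q_t(\alpha_m)$, call the round *split* and play $y_t=q_t(\alpha_m)$. Otherwise play $y_t=\xi_t$. After each epoch, keep the half of the active set whose base value matched $\xi_t$ more often. One level $\alpha^*$ survives all $h$ epochs.

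A split round is covered at $\alpha_m$ but not at $\alpha_1$, and the reverse never happens. The number of split rounds is therefore at most

$$S_T(\alpha_m)-S_T(\alpha_1)+T(\alpha_m-\alpha_1)\le2D+1.$$

Define

$$R'=\tfrac12\sum_{t\le hn}\big(|q_t(\alpha_1)-\xi_t|-|b_t(\alpha^*)-\xi_t|\big).$$

In an unsplit round, the regret at $\alpha^*$ is within $2/T$ of the corresponding term of $R'$, because $|\alpha^*-\frac12|\le1/T$. In a split round, it is smaller than that term by at most $3/2$. Hence $\mathrm{Reg}_T(\alpha^*)\ge R'-3D-4$.

Since $\xi_t$ is independent of $q_t$, we have $\mathbb E|q_t(\alpha_1)-\xi_t|\ge1/4$. Over one epoch, $\sum_t|b_t(\alpha^*)-\xi_t|=(n-|W|)/4$, where $W$ is a sum of $n$ independent signs. Khintchine's inequality gives $\mathbb E|W|\ge\sqrt{n/2}$. Therefore $\mathbb ER'\ge h\sqrt{n/2}/8\ge\sqrt{Th}/16$. ∎

## C Additional Proofs

**Proof of Proposition 1.** Schmidt (1972) proved that there is an absolute $c>0$ such that any $u_1,\dots,u_N\in[0,1)$ satisfy

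$$\max_{n\le N}\ \sup_{a\in[0,1]}\big|\#\{i\le n:u_i\le a\}-an\big|\ge c\log N.$$

If $m=\infty$, restrict attention to the $T-1$ levels $i/T$. We may thus assume that $m$ is finite.

By ordering, there is $i_t\in\{1,\dots,m+1\}$ such that level $i/(m+1)$ covers $y_t$ exactly when $i\ge i_t$. Put $u_t=(i_t-\frac12)/(m+1)$. The expression inside the supremum is at most $D$ at every grid point. For $n\le M$ it is therefore at most $D+n/(m+1)\le D+1$ everywhere. Apply Schmidt's theorem with $N=M$. ∎

**Proof of Corollary 1.** The one-round regrets $r_t(\alpha)$ lie in $[-1,1]$. Run Algorithm 2 with $\omega=1$ and

$$w_t(\alpha)\propto\exp\Big(\sqrt{2\ln(m)/T}\ \sum_{\tau<t}r_\tau(\alpha)\Big).$$

The exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), rescaled to $[-1,1]$, states that

$$\max_\alpha\sum_tr_t(\alpha)\le\sum_t\int r_t\,dw_t+\sqrt{2T\ln m}.$$

Theorem 1 bounds the sum on the right by $67T/K$.

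For offsets, the losses $\beta\mapsto\ell_\alpha(b_t(\alpha)+\beta,y_t)$ are convex and $1$-Lipschitz, and their sum has a minimizer in $[-1,1]$. Online gradient descent from $0$ with step $T^{-1/2}$ therefore has regret at most $\sqrt T$ (Zinkevich, 2003). Run it separately at each level, clip its forecasts to $[0,1]$, and supply them as the base forecast. This is allowed because Protocol 1 does not require an ordered base. ∎

**Proof of Corollary 2.** Let $K$ be the largest power of two that is at most $D/10$. Then $K\ge2$, $K>D/20$, and $5K+\log_2M\le D$.

For finite $m$, a closed interval of length $2/K$ contains at most $2(m+1)/K+1$ levels. Its weight is at most $\omega=4/K+1/m$, and this bound also holds for $m=\infty$. Theorem 1 gives regret at most $67T(4/K^2+1/(mK))$.

For the lower bound, take the larger of parts 1 and 2 of Theorem 2. Part 2 applies for finite $m$ because some level of weight $1/m$ lies in $[\frac14,\frac34]$. ∎
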